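# On complete reduction of Filippov-type differential inclusions and Lyapunov stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infeasible velocities are removed from differential inclusions by means of *correctors*: sequences of $C^1$ functions that tend to zero and whose derivatives in the directions of the inclusion are bounded from above. For an arbitrary set-valued map, correctors preserve the solutions and can remove everything that the reduction of Kamalapurkar, Dixon, and Teel removes. For maps of Filippov type (convex-valued, integrably bounded, and upper semicontinuous outside small sets of times), they can remove every infeasible countable union of products of a compact set and an open ball. For such maps they yield, up to closure, the smallest set of admissible velocities almost everywhere with respect to any given finite measure. They also yield a decrease test that is necessary and sufficient for every locally Lipschitz function. In a planar example, the new test proves stability with $V=\|x\|^2$, while the earlier test fails for every time-invariant candidate.

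## I. Introduction

Models of friction, switching, and discontinuous feedback are commonly written as differential inclusions [1]. The set-valued map in such a model often contains velocities that no solution uses. A Lyapunov inequality imposed on all velocities can then fail even though the candidate function decreases along every solution.

Shevitz and Paden [2] and Bacciotti and Ceragioli [3] lessen this conservatism using the Clarke gradient of a regular candidate function. Their approach extends to the nonpathological functions of Valadier [4] (see, e.g., [5]). In [6], Kamalapurkar, Dixon, and Teel show that any countable collection of locally Lipschitz, regular functions can be used to discard velocities without changing the solutions. They ask whether a smallest set of admissible directions exists, and how it can be represented for computation. The resulting Lyapunov tests are only sufficient, and the necessary and sufficient tests surveyed in [7, Sec. 3.2] require a continuous set-valued map. Minimal right-hand sides are constructed from a given family of solutions by Jarník [8] and by Boudaoud and Rzeżuchowski [9]. For stratified Lipschitz dynamics, the relevant velocities are identified by Barnard and Wolenski [10].

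In this paper, regular functions are replaced by sequences of $C^1$ functions subject to a one-sided bound, which can be checked without knowing any solution. The main result (Thm. 1) contains the reduction theorem of [6] for every set-valued map and adds a converse for maps of Filippov type. For that class, it answers the question of [6] (Thm. 2) and makes the Lyapunov decrease test exact without continuity of the map (Thm. 4). The converse fails for general nonconvex maps (Example 1), but semialgebraic maps are treated without convexity (Thm. 3).

Two ideas are borrowed. Small functions with *uniformly bounded* gradients are used to detect directions normal to a measure by Bouchitté, Champion, and Jimenez [11] and by Alberti and Marchese [12]; see also [13]. Duality between occupation measures and smooth subsolutions is used in optimal control by Vinter [14]. Here the gradients are bounded only from one side, and only in the directions of the inclusion. This permits removal of velocities on sets of positive volume, which the reduction in [6] never achieves.

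Sections II–IV contain notation and background. Section V proves the reduction theorem, and Section VI represents the smallest reduced inclusions. Section VII treats generalized derivatives and stability, and Section VIII concludes.

## II. Notation

The set $\mathcal D\subseteq\mathbb R^n$ is open, $\Omega:=\mathcal D\times(0,\infty)$, and points of $\Omega$ are written $z=(x,t)$. Omitting the instant $t=0$ has no effect on statements that hold for almost all $t$. Open and closed balls are denoted by $B(q,r)$ and $\overline B(q,r)$, the indicator of a set $K$ by $1_K$, and the Lebesgue measure of $A\subseteq\mathbb R$ by $|A|$.

A *cylinder* is a set $Q=X\times[a,b]\subset\Omega$ with $X$ compact, and $\|U\|_Q:=\max_Q|U|$. A *box* is a set $K\times B(q_0,r)$ with $K\subset\Omega$ compact. The Clarke gradient [15] is denoted by $\partial U$. For $U\in C^1$,
$$\mathrm DU(z,q):=\nabla U(z)^{\mathrm T}[q;1],$$
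where $[q;1]\in\mathbb R^{n+1}$ is $q$ with a final entry $1$ appended.

Unless stated otherwise, a *measure* is a finite nonnegative Borel measure. Projections of Borel sets are measurable for the completion of every such measure.

## III. Differential inclusions

Let $F:\Omega\rightrightarrows\mathbb R^n$, with empty values allowed. A *solution* to
$$\dot x\in F(x,t)\tag{1}$$
is a locally absolutely continuous function from a nondegenerate interval into $\mathcal D$ that satisfies (1) almost everywhere.

**Definition 1.** A set $N\subseteq\Omega\times\mathbb R^n$ is *infeasible* if every solution satisfies $(x(t),t,\dot x(t))\notin N$ for almost all $t$. A map $G:\Omega\rightrightarrows\mathbb R^n$ is a *carrier* if the complement of its graph is infeasible. △

Thus $G$ is a carrier exactly when $F\cap G$ and $F$ have the same solutions. Countable unions of infeasible sets are infeasible.

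**Definition 2.** The map $F$ is of *Filippov type* if its values are convex and, for every cylinder $X\times[a,b]$:

(a) there is an integrable $m:[a,b]\to[0,\infty]$ such that $\|q\|\le m(t)$ whenever $x\in X$ and $q\in F(x,t)$;

(b) for every $\eta>0$, there is a compact $T\subseteq[a,b]$ with $|[a,b]\setminus T|<\eta$ such that $F|_{X\times T}$ has a closed graph. △

This class contains all upper semicontinuous maps with compact convex values. By Lusin's theorem, it also contains the Filippov regularizations of measurable, locally integrably bounded vector fields.

If (1) has a solution, then no carrier is smallest at every point, because $F$ can be emptied at any single point. A smallest carrier does exist in two other senses. The argument is a standard exhaustion (cf. [8], [9], [12]).

**Proposition 1.** *Let $F$ be arbitrary.*

*(a) There is a smallest carrier $F_*$ whose graph is closed in $\Omega\times\mathbb R^n$.*

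*(b) For every measure $\mu$ on $\Omega$, there is a carrier $F_\mu$ with closed values and Borel graph such that, for every carrier $G$ with Borel graph, $F_\mu(z)\subseteq\overline{G(z)}$ for $\mu$-almost all $z$.*

*Proof.* By the Lindelöf property, the union of all open infeasible sets is infeasible. Its complement is the graph of $F_*$.

For (b), enumerate the open balls with rational center and radius as $B_i$. Among the $\sigma$-compact sets $A\subseteq\Omega$ with $A\times B_i$ infeasible, select one, $A_i$, of maximal measure. This is possible because the class is closed under countable unions. By inner regularity,
$$E\text{ is }\mu\text{-measurable and }E\times B_i\text{ is infeasible}\ \Longrightarrow\ \mu(E\setminus A_i)=0.\tag{2}$$
Let the graph of $F_\mu$ be the complement of $\bigcup_iA_i\times B_i$. Applying (2) to each set $E=\{z: G(z)\cap B_i=\emptyset\}$ proves (b). ∎

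These constructions use all the solutions. The goal is to recover $F_*$ and $F_\mu$ from inequalities that involve only $F$.

## IV. Set-valued derivatives

A locally Lipschitz $U:\Omega\to\mathbb R$ is *nonpathological* if, for every absolutely continuous curve $\zeta$ in $\Omega$ and almost all $s$, the map $p\mapsto p^{\mathrm T}\zeta'(s)$ is constant on $\partial U(\zeta(s))$. Locally Lipschitz, regular functions are nonpathological [4]. For a countable collection $\mathcal U$ of nonpathological functions, let
$$\tilde F_{\mathcal U}(z):=\{q\in F(z): p\mapsto p^{\mathrm T}[q;1]\text{ is constant on }\partial U(z)\text{ for each }U\in\mathcal U\}.$$
The reduction theorem of [6] states, for regular functions, that $\tilde F_{\mathcal U}$ is a carrier. The associated derivative of a regular function $V$ is
$$\dot{\overline V}_{\mathcal U}(z):=\inf_{p\in\partial V(z)}\ \sup_{q\in\tilde F_{\mathcal U}(z)}p^{\mathrm T}[q;1].$$
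For nonregular $V$, the infimum is replaced by a supremum. Throughout, $\sup\emptyset=-\infty$.

If $U$ is nonpathological, the Borel set on which the $i$th coordinate is not constant over $\partial U(z)$ meets every line parallel to the $i$th axis in a null set. By Fubini's theorem, $\partial U$ is a singleton almost everywhere. Hence, whatever $\mathcal U$ is selected,
$$\tilde F_{\mathcal U}(z)=F(z)\quad\text{for Lebesgue-almost all }z.\tag{3}$$
The reduction developed next is free of this limitation.

## V. Reduced differential inclusions

**Definition 3.** A sequence $(U_k)\subset C^1(\Omega,\mathbb R)$ is a *corrector* for $F$ if $U_k\to0$ pointwise and, for every cylinder $Q=X\times[a,b]$, there are $c\ge0$ and an integrable $g:[a,b]\to[0,\infty]$ such that
$$\mathrm DU_k(z,q)\le g(t)+c\|q\|,\qquad\forall k,\ \forall z=(x,t)\in Q,\ \forall q\in F(z).$$
For a countable collection $\mathcal C$ of correctors, the *$\mathcal C$-reduced map* is
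$$\hat F_{\mathcal C}(z):=\Big\{q\in F(z):\limsup_{k\to\infty}\mathrm DU_k(z,q)\ge0\ \text{ for each }(U_k)\in\mathcal C\Big\}.\qquad\triangle$$

In what follows, $\mathcal C$ always denotes a countable collection of correctors for $F$.

**Theorem 1.** *Let $F:\Omega\rightrightarrows\mathbb R^n$.*

*(a) For every $\mathcal C$, the inclusion $\dot x\in\hat F_{\mathcal C}(x,t)$ has the same solutions as (1).*

*(b) For every countable collection $\mathcal U$ of nonpathological functions, there is a $\mathcal C$ such that $\hat F_{\mathcal C}(z)\subseteq\tilde F_{\mathcal U}(z)$ for all $z$.*

*(c) Let $F$ be of Filippov type and let $N$ be a countable union of boxes. Then $N$ is infeasible if and only if there is a $\mathcal C$ such that, for $t$ outside a null set,*
$$(x,t,q)\notin N,\qquad\forall x\in\mathcal D,\ \forall q\in\hat F_{\mathcal C}(x,t).$$
*If $F$ is upper semicontinuous with compact convex values, the null set can be taken to be empty.*

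Two lemmas precede the proof. The first is Smirnov's decomposition [16], in the form given in [17, Cor. 3.3].

**Lemma 1.** *Let $J$ be a compactly supported finite $\mathbb R^d$-valued measure whose distributional divergence is a finite signed measure. Then there is a measure $\pi$ on rectifiable curves $\gamma:[0,l_\gamma]\to\operatorname{supp}J$, parameterized by arc length, such that for all continuous $\phi$,*
$$\int\phi^{\mathrm T}dJ=\int\!\!\int_0^{l_\gamma}\phi(\gamma)^{\mathrm T}\gamma'\,ds\,d\pi,\qquad |J|(\mathbb R^d)=\int l_\gamma\,d\pi,$$
*where $|J|$ is the total variation of $J$.*

The first identity extends to bounded Borel $\phi$. Write $J=\tau|J|$ with $\|\tau\|=1$. The choices $\phi=\tau$ and then $\phi=1_E\tau$, with $E$ Borel, give
$$\gamma'=\tau(\gamma)\ \text{ a.e., for }\pi\text{-almost all }\gamma,\qquad |J|(E)=\int|\gamma^{-1}(E)|\,d\pi.\tag{4}$$

**Lemma 2.** *Let $F$ be of Filippov type, let $K\times B(q_0,r)$ be an infeasible box, and let $Q=X\times[a,b]$ be a cylinder containing $K$. For every $\epsilon>0$, there are a polynomial $P$ and an integrable $e:[a,b]\to[0,\infty]$ such that $\|P\|_Q+\int_a^be\,dt<\epsilon$ and*
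$$\mathrm DP(z,q)\le\|q-q_0\|-r1_K(z)+e(t),\qquad\forall z\in Q,\ \forall q\in F(z).$$
*If $F$ is upper semicontinuous with compact convex values, one can take $e=0$.*

*Proof.* For a polynomial $P$, let
$$h_P(z,q):=\mathrm DP(z,q)+r1_K(z)-\|q-q_0\|.$$
This function is upper semicontinuous, and $|h_P|\le c_P(1+\|q\|)$ on $Q\times\mathbb R^n$ for some constant $c_P$.

*Step 1: a compact set of measures.* Select compact sets $T_j\subseteq[a,b]$ with $\eta_j:=|[a,b]\setminus T_j|\to0$ such that $m$ is bounded on $T_j$ and the graph $\Gamma_j$ of $F|_{X\times T_j}$ is closed. Each $\Gamma_j$ is compact. Let $\mathcal M$ be the convex set of measures $\alpha$ on $Q\times\mathbb R^n$ that are concentrated on $\Gamma:=\bigcup_j\Gamma_j$ and whose time marginal is at most Lebesgue measure.

Given the bound on the marginal, concentration on $\Gamma$ is equivalent to the inequalities $\alpha(\Gamma_j^c)\le\eta_j$ for all $j$. These inequalities give tightness. They pass to weak limits, as does the bound on the marginal. Thus $\mathcal M$ is weakly compact by Prokhorov's theorem.

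Uniformly over $\alpha\in\mathcal M$,
$$\int_{\Gamma_j^c}(1+\|q\|)\,d\alpha\le\int_{[a,b]\setminus T_j}(1+m)\,dt\to0.$$
Hence $\alpha\mapsto\int h_P\,d\alpha$ is a uniform limit of integrals of bounded truncations of $h_P$, and is upper semicontinuous on $\mathcal M$.

*Step 2: the dual inequality.* Let $\Lambda(\alpha,P):=\|P\|_Q+\int h_P\,d\alpha$. The claim is that $\inf_P\Lambda(\alpha,P)\le0$ for each $\alpha\in\mathcal M$.

If $|\int\mathrm DP\,d\alpha|>\|P\|_Q$ for some $P$, scaling $P$ shows that the infimum is $-\infty$. Otherwise, polynomial approximation in the $C^1$ norm gives
$$\Big|\int\mathrm DU\,d\alpha\Big|\le\|U\|_Q,\qquad\forall U\in C^1(\mathbb R^{n+1},\mathbb R).\tag{5}$$
Disintegrate $\alpha=\nu(dz)\,\alpha_z(dq)$ and let $f(z):=\int q\,d\alpha_z$. The fibers of $\Gamma$ are compact and convex, so $f(z)\in F(z)$ outside a $\nu$-null Borel set $E_0$. By (5), Lemma 1 applies to $J:=[f;1]\nu$. The measures $|J|$ and $\nu$ have the same null sets.

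Suppose that $E:=\{z\in K:\|f(z)-q_0\|<r\}$ has $\nu(E)>0$. By (4), some curve $\gamma=(\xi,\theta)$ in $Q$ satisfies
$$\gamma'=\frac{[f(\gamma);1]}{\|[f(\gamma);1]\|}\ \text{ a.e.},\qquad|\gamma^{-1}(E_0)|=0,\qquad|\gamma^{-1}(E)|>0.$$
Its time component $\theta$ is Lipschitz with $\theta'>0$ almost everywhere. Therefore $\theta$ is strictly increasing, both $\theta$ and $\theta^{-1}$ preserve null sets, and $\theta^{-1}$ is absolutely continuous. The function $x:=\xi\circ\theta^{-1}$ is then absolutely continuous, with $\dot x=f(x,t)\in F(x,t)$ almost everywhere. It satisfies $(x(t),t)\in E$ on a set of positive measure, which contradicts infeasibility of the box.

Hence $\nu(E)=0$, and Jensen's inequality proves the claim:
$$\Lambda(\alpha,0)\le\int\big(r1_K-\|f-q_0\|\big)\,d\nu\le0.$$

*Step 3: minimax.* The function $\Lambda$ is convex in $P$. It is affine and upper semicontinuous in $\alpha$ on a compact convex set. Under these conditions, Fan's minimax theorem [18] gives $\inf_P\max_\alpha\Lambda=\max_\alpha\inf_P\Lambda$, which is at most $0$. Select $P$ with $\max_\alpha\Lambda(\alpha,P)<\epsilon$, and let
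$$e(t):=\max\big\{0,\ \sup\{h_P(x,t,q):x\in X,\ q\in F(x,t)\}\big\}.$$
The required pointwise inequality holds by this definition.

On each $T_j$, the function $e$ is upper semicontinuous, and the supremum is attained when $e(t)>0$. The maximizers form a Borel set. By the Jankov–von Neumann theorem, a maximizer can be selected Lebesgue measurably for $t\in\{e>0\}\cap\bigcup_jT_j$. The image of Lebesgue measure under this selection is some $\alpha\in\mathcal M$ with $\int h_P\,d\alpha=\int e\,dt$. Thus $\|P\|_Q+\int e\,dt<\epsilon$.

If $F$ is upper semicontinuous with compact values, then $e$ is bounded and upper semicontinuous on all of $[a,b]$. There is then a polynomial $\bar e\ge e$ on $[a,b]$ with $\|P\|_Q+\int\bar e\,dt<\epsilon$. Replacing $P$ by $P-\int_a^t\bar e$ proves the last assertion. ∎

*Proof of Thm. 1.* **(a)** Let $x(\cdot)$ be a solution to (1), $[t_1,t_2]$ an interval in its domain, and $(U_k)$ a corrector. The functions $d_k(t):=\mathrm DU_k(x(t),t,\dot x(t))$ have a common integrable upper bound on $[t_1,t_2]$. By Fatou's lemma,
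$$\int_{t_1}^{t_2}\limsup_kd_k\,dt\ \ge\ \limsup_k\big[U_k(x(t_2),t_2)-U_k(x(t_1),t_1)\big]=0.$$
Since the interval is arbitrary, $\limsup_kd_k\ge0$ almost everywhere. Countability of $\mathcal C$ and the inclusion $\hat F_{\mathcal C}\subseteq F$ give (a).

**(c)** Sufficiency follows from (a). For necessity, it is enough to remove a single infeasible box $K\times B(q_0,r)$. Select a cylinder $Q$ with $K$ in its interior, and a smooth $\chi:\Omega\to[0,1]$ that is supported in $Q$ and equals $1$ near $K$. Let $P_k,e_k$ be given by Lemma 2 with $\epsilon=2^{-k}$, and set $U_k:=\chi P_k$.

Then $U_k\to0$ and $\sum_je_j$ is integrable. For $z\in Q$ and $q\in F(z)$,
$$\mathrm DU_k=\chi\,\mathrm DP_k+P_k\,\mathrm D\chi\le\|q-q_0\|+\sum_je_j(t)+(1+\|q\|)\max\|\nabla\chi\|.$$
Hence $(U_k)$ is a corrector. Moreover,
$$\mathrm DU_k(z,q)\le\|q-q_0\|-r+e_k(t),\qquad\forall z\in K,\ \forall q\in F(z).\tag{6}$$
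The box is therefore removed whenever $e_k(t)\to0$. This holds for almost all $t$, and for all $t$ in the upper semicontinuous case.

**(b)** Fix $U\in\mathcal U$ and let $\Delta(z):=\partial U(z)-\partial U(z)$. Let $X$ belong to a countable exhaustion of $\Omega$ by compact sets, and let $L>0$ bound the norms of the elements of $\Delta(z)$ for $z\in X$. For $q_0\in\mathbb Q^n$ and rational $r\in(0,1)$, set $v:=[q_0;1]$ and
$$K:=\Big\{z\in X:\max_{p\in\Delta(z)}p^{\mathrm T}v\ge Lr\Big\}.$$
This set is compact by upper semicontinuity of $\partial U$.

If $U$ removes $q$ at $z\in X$, then $p^{\mathrm T}[q;1]>2Lr$ for some $p\in\Delta(z)$ and some such $r$. Any rational $q_0\in B(q,r)$ then gives $(z,q)\in K\times B(q_0,r)$. It thus suffices to remove each of these countably many boxes.

Consider the auxiliary inclusion $dz/ds\in\overline B(0,\|v\|+1)$, with state $z\in\Omega$ and time $s$. For $z\in K$ and $w\in B(v,r)$, some $p\in\Delta(z)$ has $p^{\mathrm T}w>0$. Since $U$ is nonpathological, $(K\times[1,2])\times B(v,r)$ is infeasible for the auxiliary inclusion.

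Let $X'\subset\Omega$ be a compact neighborhood of $K$. Apply Lemma 2 to the auxiliary inclusion on $X'\times[1,2]$ with $\epsilon=1/k$, and average the resulting polynomial over $s\in[1,2]$. The average $\bar P_k$ satisfies $|\bar P_k|\le1/k$ on $X'$ and
$$\nabla\bar P_k(z)^{\mathrm T}w\le\|w-v\|-r1_K(z)+2/k,\qquad z\in X',\ \|w\|\le\|v\|+1.$$
Taking unit vectors $w$ shows that the gradients are uniformly bounded on $X'$. If $\chi$ is a smooth cutoff supported in $X'$ and equal to $1$ near $K$, then $(\chi\bar P_k)$ is a corrector for every $F$. Taking $w=[q;1]$ shows that it removes $K\times B(q_0,r)$. ∎

The next example shows that convexity cannot be dropped from (c).

**Example 1.** Let $A\subset(0,\infty)$ be compact and nowhere dense with $|A|>0$, and let $\xi(t):=t+|A\cap[0,t]|$. On $\mathcal D=\mathbb R$, let $F(x,t):=\{0,2\}$ if $x=\xi(t)$, and $F(x,t):=\{0\}$ otherwise.

A solution is locally constant where it differs from the strictly increasing function $\xi$, so the times at which the two agree form an interval. This interval has empty interior because $\dot\xi=1$ off $A$. Hence all solutions are constant, and $\{(\xi(t),t):t\in A\}\times B(2,1)$ is infeasible.

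However, every corrector for $F$ is also a corrector for $\operatorname{co}F$, and $\xi$ solves $\dot x\in\operatorname{co}F(x,t)$. By Thm. 1(a), for every $\mathcal C$, $2\in\hat F_{\mathcal C}(\xi(t),t)$ for almost all $t\in A$. △

## VI. Smallest reduced inclusions

For $z=(x,t)\in\Omega$, $q_0\in\mathbb R^n$, and small $\rho>0$, let $Q_\rho:=\overline B(x,\rho)\times[t-\rho,t+\rho]$. Let $\sigma(\rho,\epsilon)$ be the supremum of the numbers $r$ for which some polynomial $P$ satisfies
$$\|P\|_{Q_\rho}\le\epsilon,\qquad \mathrm DP(y,q)+r\le\|q-q_0\|,\quad\forall y\in Q_\rho,\ \forall q\in F(y).\tag{7}$$
This is an infinite linear program in $(P,r)$ that makes no reference to solutions.

**Theorem 2.** *(a) Let $F$ be of Filippov type and let $\mu$ be a measure on $\Omega$. There is a $\mathcal C$ such that*
$$F_\mu(z)=\overline{\hat F_{\mathcal C}(z)}\quad\text{for }\mu\text{-almost all }z.$$
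*Furthermore, $F_\mu(z)$ is a compact convex subset of $F(z)$ for $\mu$-almost all $z$.*

*(b) Let $F$ be upper semicontinuous with compact convex values. There is a $\mathcal C$ such that the graph of $F_*$ is the closure in $\Omega\times\mathbb R^n$ of the graph of $\hat F_{\mathcal C}$. For all $z$ and $q_0$, with $\operatorname{dist}(q_0,\emptyset)=\infty$,*
$$\operatorname{dist}(q_0,F_*(z))=\lim_{\rho\downarrow0}\ \lim_{\epsilon\downarrow0}\ \sigma(\rho,\epsilon).$$

*Proof.* **(a)** The complement $\bigcup_iA_i\times B_i$ of the graph of $F_\mu$ is a countable union of infeasible boxes. Let $\mathcal C$ contain, for each box, the corrector constructed for (6). Select a Lebesgue-null Borel set $Z$ of times outside which $F$ has compact values and a Borel graph, and all the functions $e_k$ are Borel and tend to zero. Then $\hat F_{\mathcal C}\subseteq F_\mu$ off $\mathcal D\times Z$.

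Up to a $\mu$-null set, $\mathcal D\times Z$ is covered by countably many sets $\mathcal D\times Z_j$ with $Z_j\subseteq Z$ compact. Add to $\mathcal C$ the correctors
$$U_k(x,t):=-\int_0^t\max\{0,\,1-k\operatorname{dist}(s,Z_j)\}\,ds,$$
which remove all velocities over $\mathcal D\times Z_j$. Now $\hat F_{\mathcal C}\subseteq F_\mu$ holds $\mu$-almost everywhere.

Conversely, the map that equals $\hat F_{\mathcal C}$ off $\mathcal D\times Z$ and is empty on $\mathcal D\times Z$ is a carrier with Borel graph. Prop. 1(b) gives the stated equality. In particular, $\mu$-almost everywhere, $F_\mu$ is a compact subset of $F$ and is empty over $Z$.

To prove convexity, fix one of the boxes $K\times B(q_0,r)$, with its corrector $(U_k)$. Fix rational balls $B^1,B^2$ and a rational $\delta>0$ such that $\frac12(B^1+B^2)\subseteq B(q_0,r-2\delta)$. Let $E$ be the set of $z\in K$ for which $F_\mu(z)$ meets both $B^1$ and $B^2$. A closed nonconvex set omits the midpoint of two of its points. Hence these countably many sets $E$ cover the points where $F_\mu$ is not convex, and it suffices to show that $\mu(E)=0$.

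Suppose that $\mu(E)>0$. By Egorov's theorem, after shrinking $E$ to a Borel set of positive measure and discarding finitely many $k$, it can be assumed that $t\notin Z$, $F_\mu\subseteq F$, and $e_k\le\delta$ on $E$. Let $M:=\delta+\sup_{q\in B^1\cup B^2}\|q-q_0\|$. For $z\in E$ and $i=1,2$, define the $\mu$-measurable functions
$$a_k^i(z):=\max\Big\{-M-2\delta,\ \sup_{q\in F(z)\cap B^i}\mathrm DU_k(z,q)\Big\}.$$
By (6), $a_k^i\le M$. If $q^i\in F(z)\cap B^i$, then the midpoint of $q^1$ and $q^2$ lies in $F(z)\cap B(q_0,r-2\delta)$. Since $\mathrm DU_k$ is affine in $q$, (6) gives $\mathrm DU_k(z,q^1)+\mathrm DU_k(z,q^2)\le-2\delta$. These two bounds imply $a_k^1+a_k^2\le-2\delta$.

The pairs $(a_k^1,a_k^2)$ are bounded in $L^2(E,\mu)^2$. By weak compactness and Mazur's lemma, convex combinations of their tails converge almost everywhere to a pair $(a^1,a^2)$ with $a^1+a^2\le-2\delta$. The same convex combinations of the $U_k$ form a corrector. This corrector removes $B^i$ over the set $E^i\subseteq E$ where convergence holds and $a^i<0$.

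By Thm. 1(a), $E^i\times B^i$ is infeasible. Since $F_\mu$ meets $B^i$ on $E$, (2) gives $\mu(E^i)=0$. But $E^1\cup E^2$ covers almost all of $E$, a contradiction.

**(b)** The complement of the graph of $F_*$ is open, and hence is a countable union of boxes. Thm. 1(c) gives a $\mathcal C$ with $\hat F_{\mathcal C}\subseteq F_*$. Minimality of $F_*$ gives equality after taking the closure.

The limits exist by monotonicity. If $0<r<\operatorname{dist}(q_0,F_*(z))$, then $Q_\rho\times B(q_0,r)$ misses the graph of $F_*$ for small $\rho$. Lemma 2 with $K=Q=Q_\rho$ gives $\sigma(\rho,\epsilon)\ge r$ for all $\epsilon>0$.

Conversely, suppose that $\sigma(\rho,\epsilon)>r>0$ for some $\rho$ and all $\epsilon>0$. Integrating (7) along any piece of a solution whose graph lies in $Q_\rho$ gives $\int(\|\dot x-q_0\|-r)\,dt\ge-2\epsilon$. Since $\epsilon$ and the piece are arbitrary, the open set $\operatorname{int}Q_\rho\times B(q_0,r)$ is infeasible. Hence $\operatorname{dist}(q_0,F_*(z))\ge r$. As $\sigma\ge0$, the formula follows. ∎

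For semialgebraic maps, convexity is unnecessary and well-chosen regular functions already suffice. Restricting velocities to tangent spaces of strata is the idea of [10], where a suitable stratification is assumed.

**Theorem 3.** *If $\mathcal D$ and the graph of $F$ are semialgebraic, there is a countable collection $\mathcal U$ of locally Lipschitz, regular functions such that every $q\in\tilde F_{\mathcal U}(x_0,t_0)$ equals $\dot x(t_0)$ for some $C^1$ solution defined near $t_0$ with $x(t_0)=x_0$. Consequently, the graph of $F_*$ is the closure in $\Omega\times\mathbb R^n$ of the graph of $\tilde F_{\mathcal U}$.*

*Proof.* Any finite family of semialgebraic sets admits a compatible cylindrical decomposition into finitely many $C^1$ cells [19, Ch. 7]. For a cell $M\subseteq\Omega$, let
$$S_M:=\{(z,q):z\in M,\ q\in F(z),\ [q;1]\in T_zM\}.$$
Call $M$ *good* if each point of $S_M$ lies on a continuous section $M\to S_M$.

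Every semialgebraic $A\subseteq\Omega$ has a finite partition into good cells, by induction on $\dim A$. Indeed, it can be assumed that $A$ is a cell. A decomposition compatible with $S_A$ and $A\times\mathbb R^n$ projects to a partition of $A$ into cells $M$. If $\dim M=\dim A$, then $T_zM=T_zA$, so $S_M$ is a union of cells over $M$. Each of these is built from $M$ by successively taking graphs of continuous functions or bands between them, and so has a continuous section through each of its points. Thus $M$ is good. The induction hypothesis handles the other cells.

Partition $\Omega$ into good cells. Cover each cell $M$ of positive codimension by countably many sets $\{\chi>0\}$, where $\chi\ge0$ is smooth and compactly supported in an open subset of $\Omega$ on which $M$ is the zero set of a $C^1$ submersion $\psi$. Let $\mathcal U$ consist of the functions $U=\|\chi\psi\|$, extended by zero.

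By the chain rule [15, Thm. 2.3.10], $U$ is regular, and $\partial U(z)$ is a singleton unless $z\in M$ and $\chi(z)>0$. In that case, $\partial U(z)=\chi(z)\psi'(z)^{\mathrm T}\overline B(0,1)$. Therefore the graph of $\tilde F_{\mathcal U}$ is $\bigcup_MS_M$.

A continuous section of $S_M$ is a continuous tangent field on $M$ with time component $1$, so Peano's theorem provides the required solution. Finally, a carrier with closed graph contains every velocity of a $C^1$ solution, which gives the last assertion. ∎

## VII. Generalized time derivatives and stability

**Definition 4.** For a locally Lipschitz $V:\Omega\to\mathbb R$, let
$$\underline{\mathrm D}V(z,q):=\liminf_{h\downarrow0}\frac{V(z+h[q;1])-V(z)}h,\qquad \dot V_{\mathcal C}(z):=\sup_{q\in\hat F_{\mathcal C}(z)}\underline{\mathrm D}V(z,q).\qquad\triangle$$

For every $F$, $V$, and $\mathcal U$, some $\mathcal C$ satisfies $\dot V_{\mathcal C}\le\dot{\overline V}_{\mathcal U}$ everywhere. This follows from $\underline{\mathrm D}V(z,q)\le\max_{p\in\partial V(z)}p^{\mathrm T}[q;1]$ and Thm. 1(b), applied to $\mathcal U\cup\{V\}$ when $V$ is regular. The new derivative also admits a converse, with no regularity assumption on $V$.

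**Theorem 4.** *Let $V:\Omega\to\mathbb R$ be locally Lipschitz and $W:\Omega\to\mathbb R$ continuous. Consider the statements:*

*(i) every solution to (1) satisfies $\frac{d}{dt}V(x(t),t)\le W(x(t),t)$ for almost all $t$;*

*(ii) there is a $\mathcal C$ such that $\dot V_{\mathcal C}(x,t)\le W(x,t)$ for all $x$ and all $t$ outside a null set.*

*Then (ii) implies (i). The two are equivalent if $F$ is of Filippov type, or if $\mathcal D$ and the graph of $F$ are semialgebraic.*

*Proof.* Since $V$ is locally Lipschitz, $\frac{d}{dt}V(x(t),t)=\underline{\mathrm D}V(x(t),t,\dot x(t))$ almost everywhere. Thus (i) states that
$$N:=\{(z,q):\underline{\mathrm D}V(z,q)>W(z)\}$$
is infeasible. By Thm. 1(a), (ii) implies (i).

For $F$ of Filippov type, it suffices by Thm. 1(c) to show that $N$ is a countable union of boxes. Let $X$ belong to a countable exhaustion of $\Omega$ by compact sets, and let $L>0$ be a Lipschitz constant of $V$ near $X$. Then $\underline{\mathrm D}V(z,\cdot)$ is $L$-Lipschitz for $z\in X$. For $q_0\in\mathbb Q^n$, rational $r>0$, and small rational $h_0>0$, the set
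$$K:=\{z\in X:V(z+h[q_0;1])-V(z)\ge h\,(W(z)+Lr),\ \forall h\in[0,h_0]\}$$
is compact, and $K\times B(q_0,r)\subseteq N$. Conversely, given $(z,q)\in N$ with $z\in X$, select $r$ with $\underline{\mathrm D}V(z,q)>W(z)+2Lr$, and then $q_0\in B(q,r)$. Then $\underline{\mathrm D}V(z,q_0)>W(z)+Lr$, so $z\in K$ for small $h_0$.

In the semialgebraic case, integrating (i) along the $C^1$ solutions of Thm. 3 shows that the graph of $\tilde F_{\mathcal U}$ misses $N$. Thm. 1(b) then gives (ii). ∎

The Lyapunov stability theorems of [6] use $\dot{\overline V}_{\mathcal U}$ only to obtain (i), so they remain valid with $\dot V_{\mathcal C}$ in its place. In the following example, the gain cannot be recovered by changing $\mathcal U$ or the time-invariant candidate.

**Example 2.** Let $(\rho,\theta)$ be polar coordinates on $\mathbb R^2$, and let $R$ be the rotation by $\pi/2$. Let $C_j\subset(0,\infty)$, $j\ge1$, be compact nowhere dense sets whose union has full measure in $(0,\infty)$. Define
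$$I_j:=[2\cdot4^{-j},\,3\cdot4^{-j}],\qquad S_j:=\{\rho\in C_j,\ \theta\in I_j\}.$$
The union $S$ of the sets $S_j$ and the closed ray $\theta=0$ is closed. Hence
$$F(x):=\{Rx+\lambda x:0\le\lambda\le1_S(x)\}$$
is upper semicontinuous with nonempty compact convex values. The velocity $Rx+\lambda x$ corresponds to $\dot\theta=1$ and $\dot\rho=\lambda\rho$.

Suppose that a locally Lipschitz $V=V(x)$ satisfies $\dot{\overline V}_{\mathcal U}\le0$ on a disk about the origin, for some $\mathcal U$. Almost everywhere, $\nabla V\in\partial V$, and $\partial V$ is a singleton if $V$ is regular. By (3), $\nabla V(x)^{\mathrm T}q\le0$ for almost all $x$ in the disk and all $q\in F(x)$.

The choice $\lambda=0$ gives $\partial V/\partial\theta\le0$ almost everywhere, so $V=v(\rho)$ by periodicity and continuity. The choice $\lambda=1$ gives $v'\le0$ almost everywhere on each $C_j$, so $v$ is nonincreasing. Thus no positive definite time-invariant function passes the test of [6].

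To construct correctors, let $\beta_j$ be smooth, with values in $[0,1]$, supported in $(4^{-j},4^{1-j})$, and equal to $1$ on $I_j$. Each $C_j$ can be covered by finitely many disjoint closed intervals, each arbitrarily short. Hence there are $C^1$ functions $u_{jk}$, vanishing near $0$, such that $u_{jk}'=-1$ on $C_j$ and $|u_{jk}|\,(1+\max|\beta_j'|)\le1/k$. Let
$$U_k:=\sum_{j\le k}\beta_j(\theta)\,u_{jk}(\rho).$$
Then $|U_k|\le1/k$. For $q=Rx+\lambda x\in F(x)$, the value $\mathrm DU_k$ is within $1/k$ of $-\lambda\rho$ on $S_1\cup\dots\cup S_k$, and within $1/k$ of $0$ elsewhere. Thus $(U_k)$ is a corrector that removes every velocity with $\lambda>0$ on $\bigcup_jS_j$.

The sequence $-\rho^2\sin(k\theta)/k$ is a second corrector. Its derivative along $F$ is at most $3\rho^2$ and equals $-\rho^2$ on the ray. With these two correctors, $\hat F_{\mathcal C}(x)\subseteq\{Rx\}$ for all $x$. Therefore $V=\|x\|^2$ satisfies $\dot V_{\mathcal C}\le0$, and the origin is stable. △

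## VIII. Conclusion

Correctors reduce any differential inclusion at least as far as regular or nonpathological functions do. For maps of Filippov type, they recover the smallest carrier relative to any measure, up to closure, and they give an exact decrease test for locally Lipschitz functions. For upper semicontinuous maps with compact convex values, the smallest closed-graph carrier is also described by linear programs over polynomials.

Two questions remain open. Lemma 2 gives no bound on the degree of the polynomials. In addition, Example 1 shows that a complete reduction for general nonconvex maps needs more than the reduction in Def. 3.

## References

[1] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[2] D. Shevitz, B. Paden, Lyapunov stability theory of nonsmooth systems, IEEE Trans. Autom. Control 39 (1994) 1910–1914.

[3] A. Bacciotti, F. Ceragioli, Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions, ESAIM Control Optim. Calc. Var. 4 (1999) 361–376.

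[4] M. Valadier, Entraînement unilatéral, lignes de descente, fonctions lipschitziennes non pathologiques, C. R. Acad. Sci. Paris Sér. I 308 (1989) 241–244.

[5] M. Della Rossa, A. Tanwani, L. Zaccarian, Nonpathological ISS-Lyapunov functions for interconnected differential inclusions, arXiv:2110.09092.

[6] R. Kamalapurkar, W. E. Dixon, A. R. Teel, On reduction of differential inclusions and Lyapunov stability, arXiv:1703.07071.

[7] M. Maghenem, A. Melis, R. G. Sanfelice, Necessary and sufficient conditions for the nonincrease of scalar functions along solutions to constrained differential inclusions, arXiv:2201.13110.

[8] J. Jarník, Constructing the minimal differential relation with prescribed solutions, Časopis Pěst. Mat. 105 (1980) 311–315.

[9] M. Boudaoud, T. Rzeżuchowski, On differential inclusions with prescribed solutions, Časopis Pěst. Mat. 114 (1989) 289–293.

[10] R. Barnard, P. Wolenski, Flow invariance on stratified domains, arXiv:1208.4742.

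[11] G. Bouchitté, T. Champion, C. Jimenez, Completion of the space of measures in the Kantorovich norm, Riv. Mat. Univ. Parma (7) 4* (2005) 127–139.

[12] G. Alberti, A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, Geom. Funct. Anal. 26 (2016) 1–66.

[13] A. Arroyo-Rabasa, A. Aussedat, G. Bouchitté, The Monge-Kantorovich tangent bundle to a measure, arXiv:2609.29401.

[14] R. Vinter, Convex duality and nonlinear optimal control, SIAM J. Control Optim. 31 (1993) 518–538.

[15] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[16] S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, St. Petersburg Math. J. 5 (1994) 841–867.

[17] E. Paolini, E. Stepanov, Structure of metric cycles and normal one-dimensional currents, J. Funct. Anal. 264 (2013) 1269–1295; arXiv:1303.5667.

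[18] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
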